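# WHEN DO DIRICHLET PROCESS MIXTURES OF GAUSSIANS SELECT A SINGLE CLUSTER? AN EXACT CRITERION FOR SCALAR DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Consider a Dirichlet process mixture of univariate Gaussians with fixed kernel variance $\sigma^2$, Gaussian baseline distribution and fixed concentration parameter. With constant data, the maximum a posteriori partition is known to be eventually a single cluster. We determine all the distributions on the real line whose i.i.d. samples give a single cluster with probability tending to one. We also determine those for which this holds eventually almost surely, whatever the prior hyperparameters. The answer is an explicit threshold for $\sigma$, together with exact conditions at the threshold. In particular, if the data come from a location mixture of the kernel, the single cluster is eventually selected if and only if the mixing distribution is a point mass.

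**KEYWORDS:** Bayesian nonparametrics; clustering; maximum a posteriori; convex order; phase transition.

## 1 Introduction

Dirichlet process mixtures (Ferguson, 1973; Lo, 1984) are a standard tool for clustering when the number of groups is unknown. Their Gaussian location version is

$$Y_i\mid\theta_i\sim N(\theta_i,\sigma^2),\qquad \theta_i\mid P\overset{\text{i.i.d.}}{\sim}P,\qquad P\sim DP\big(N(\mu_0,\sigma_0^2),\alpha\big),\tag{1}$$

with fixed $\sigma,\sigma_0,\alpha>0$ and $\mu_0\in\mathbb R$. Ties among the $\theta_i$ define a partition of $[n]=\{1,\dots,n\}$, which is often estimated by its posterior mode, the maximum a posteriori (MAP) partition.

The posterior and its mode can behave very differently. Miller & Harrison (2013, 2014) proved that the posterior on the number of clusters is inconsistent: the probability of one cluster may vanish even for standard normal data. A prior on $\alpha$ can restore consistency (Ascolani *et al.*, 2023). For fixed $\alpha$ and a compact parameter space, Ascolani (2026) showed that the superfluous clusters hold a vanishing fraction of a sample from a well-specified finite mixture.

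Two works on the mode are closest to ours. Rajkowski (2019) proved that, for data with a density and bounded support, the MAP partition approaches the maximizers of a population functional, namely a between-cluster variance minus an entropy. He also showed that exponential data can produce a diverging number of clusters. Ascolani & Ghidini (2023) proved that constant data eventually give a single cluster, and asked about more general data. Neither result covers a Gaussian sample.

Here we characterize the distributions on $\mathbb R$ for which the MAP partition is asymptotically a single cluster, with no assumption on support, moments or smoothness. The main tool is an inequality that reduces arbitrary partitions to splits of the ordered sample into two parts. It gives an explicit threshold for $\sigma$. Well-specified Gaussian data lie exactly at the threshold, where the fluctuations of the extreme observations matter, and we settle this critical case too.

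## 2 Posterior odds with Gaussian kernel

In this section the data are deterministic. After rescaling we take $\sigma=1$, and we write $\tau$ for the rescaled value of $\sigma_0^2$. A partition $A=\{A_1,\dots,A_s\}$ with block sizes $a_j$ has posterior probability proportional to $\alpha^s\prod_j\Gamma(a_j)q(Y_{A_j})$ (Miller & Harrison, 2013). For a block $B$ of size $a$ and mean $\bar Y_B$, the marginal density is

$$q(Y_B)=\frac{(2\pi)^{-a/2}}{\sqrt{1+a\tau}}\exp\Big\{-\frac12\sum_{i\in B}(Y_i-\bar Y_B)^2-\frac{a(\bar Y_B-\mu_0)^2}{2(1+a\tau)}\Big\}.$$

Let $\bar Y$ be the sample mean and $x_j=\bar Y_{A_j}-\bar Y$. By Stirling's formula, the log posterior odds of $A$ against the single cluster are

$$\Lambda(A)=G(A)+\ell([n])-\sum_{j}\ell(A_j),\qquad G(A)=\sum_j a_j\Big(\frac{x_j^2}{2}-\log\frac n{a_j}\Big),\tag{2}$$

where

$$\ell(B)=\log a+\frac{a(\bar Y_B-\mu_0)^2}{2(1+a\tau)}+b_a$$

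and $(b_a)$ is a bounded sequence depending only on $(\alpha,\tau)$. The quantity $G/n$ is the centered empirical version of the functional of Rajkowski (2019).

Define, on $[0,1]$,

$$h(p)=-p\log p-(1-p)\log(1-p),\qquad I(p)=\sqrt{2p(1-p)h(p)}.$$

The function $I$ is symmetric about $1/2$. It is concave, being a geometric mean of nonnegative concave functions. Moreover $\{I(p)/(p(1-p))\}^2=2f(p)+2f(1-p)$, where

$$f(p)=\frac{\log(1/p)}{1-p}=\int_0^\infty\frac{dv}{(1+v)(p+v)}$$

is strictly convex. Hence $1/2$ is the only stationary point of $I(p)/(p(1-p))$, and

$$\frac{I(p)}{p(1-p)}\ge\max\Big\{\sqrt{8\log2},\ \sqrt{2\log(1/p)}\Big\}.\tag{3}$$

For $1\le k<n$, let $S(k)$ be the sum of the $k$ largest values of $Y_i-\bar Y$, and put

$$D(k)=S(k)-nI(k/n).$$

Let $A^{(k)}$ separate the $k$ largest observations from the others. With $p=k/n$, its two block means differ by $w=S(k)/(np(1-p))$. From (2),

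$$\Lambda(A^{(k)})\ge G(A^{(k)})-\log k-\frac2\tau\big\{w^2+(\bar Y-\mu_0)^2\big\}-3\sup_a|b_a|,\tag{4}$$

where

$$G(A^{(k)})=\frac n2p(1-p)w^2-nh(p)=\frac{S(k)^2-n^2I(p)^2}{2np(1-p)}.$$

In particular,

$$D(k)\ge0\quad\Longrightarrow\quad G(A^{(k)})\ge \frac{wD(k)}2\quad\text{and}\quad w\ge\frac{I(p)}{p(1-p)}.\tag{5}$$

The next lemma shows that the numbers $D(k)$ control every other partition as well.

**Lemma 1.** *Order the blocks of $A$ so that $x_1\ge\dots\ge x_s$, and let $k_j=a_1+\dots+a_j$. Then*

$$G(A)\le\sum_{j<s}(x_j-x_{j+1})D(k_j).$$

*Proof.* Put $J(p)=I(p)/p$, which is nonincreasing by concavity, and $L=\log(1/p)$. We have

$$\frac{J(p)^2}{2L^2}=\frac{1-p}{L}+\Big(\frac{1-p}{L}\Big)^2\,\frac{-\log(1-p)}{p}.$$

Both $(1-p)/L=\int_0^1p^v\,dv$ and $-\log(1-p)/p=\sum_{i\ge0}p^i/(i+1)$ increase with $p$. Thus $J(e^{-x})/x$ decreases in $x$, and so $x\mapsto J(e^{-x})$ is subadditive. For $0<u<v\le1$ this gives $0\le J(u)-J(v)\le J(u/v)$. Therefore

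$$\frac{I(u)^2}{u}+\frac{(I(v)-I(u))^2}{v-u}-\frac{I(v)^2}{v}=\frac{uv}{v-u}\big(J(u)-J(v)\big)^2\le2v\,h(u/v).$$

Sum this over $(u,v)=(k_{j-1}/n,k_j/n)$ for $j=2,\dots,s$. Both sides telescope. With $k_0=0$ and $\Delta_j=I(k_j/n)-I(k_{j-1}/n)$, we obtain

$$\sum_j\frac{n^2\Delta_j^2}{2a_j}\le\sum_ja_j\log\frac n{a_j}.\tag{6}$$

Now $\sum_{i\le j}a_ix_i\le S(k_j)$ for $j<s$, and $\sum_ia_ix_i=0$. Two summations by parts give

$$\sum_ja_jx_j^2\le\sum_{j<s}(x_j-x_{j+1})S(k_j)=\sum_{j<s}(x_j-x_{j+1})D(k_j)+n\sum_jx_j\Delta_j.$$

The claim follows from $nx_j\Delta_j\le a_jx_j^2/2+n^2\Delta_j^2/(2a_j)$ and (6). □

**Lemma 2.** *For every $R>0$ there are $\eta>0$ and $N$, depending only on $(R,\alpha,\mu_0,\tau)$, with the following property. If $n\ge N$, $\sum_iY_i^2\le nR$ and $\max_kD(k)\le\eta\sqrt{\log n}$, then the single cluster is the unique MAP partition.*

*Proof.* Positive constants $c,c',C$ may depend on $(R,\alpha,\mu_0,\tau)$. Every block $B$, with $x=\bar Y_B-\bar Y$, satisfies

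$$\log|B|+cx^2-C\le\ell(B)\le\log|B|+Cx^2+C.\tag{7}$$

Suppose that a MAP partition $A$ has $s\ge2$ blocks. Then $0\le\Lambda(A)\le G(A)+Cn$. Since $\sum_ja_jx_j^2\le nR$, we get

$$\sum_j\frac{a_j}n\Big(\log\frac n{a_j}+x_j^2\Big)\le C.$$

Hence some block $A_i$ has $a_i\ge cn$ and $|x_i|\le C$. In particular $\ell([n])-\ell(A_i)\le C$.

Merge another block $A_j$ with $A_i$. This changes $G$ by at least $a_j\log(a_i/a_j)-a_j(x_j-x_i)^2/2$. By (7), it changes $\Lambda$ by at least

$$a_j\big\{\log n-\log a_j-C(1+x_j^2)\big\}.$$

The change cannot be positive, so $\log a_j+Cx_j^2\ge\log n-C$. Combined with (7), this gives $\ell(A_j)\ge c'(x_j^2+\log n)$ for all $j\ne i$, when $n$ is large.

Let $x=\max_{j\ne i}|x_j|$. By (2) and Lemma 1,

$$\Lambda(A)\le\eta\sqrt{\log n}\,(2x+C)-c'(x^2+\log n)+C.$$

For $\eta=c'/2$ the right side is at most $-(c'/2)\log n+C\sqrt{\log n}+C$. This is negative for large $n$, a contradiction. □

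If the data lie in a fixed interval of length $\sqrt{8\log2}$, then $w\le\sqrt{8\log2}$, and (3) gives $D(k)\le0$ for all $k$. In the original scale, Lemma 2 thus shows that

$$\text{every sequence in an interval of length }\sigma\sqrt{8\log2}\text{ eventually has the single cluster as its unique MAP partition.}\tag{8}$$

## 3 Arbitrary data generating distribution and main result

Let now $Y_1,Y_2,\dots$ be i.i.d. from a law $P^*$ on $\mathbb R$ with distribution function $F$, and put $Q(u)=F^{-1}(1-u)$. If $P^*$ has a finite mean $\mu$, define for $0<p<1$

$$M(p)=\int_0^p(Q(u)-\mu)\,du,\qquad \rho(p)=\frac{M(p)^2}{\sigma^2I(p)^2},\qquad \sigma_*=\sup_{0<p<1}\frac{M(p)}{I(p)}.$$

Thus $\sigma\ge\sigma_*$ means that $\rho\le1$ everywhere. We measure the margin in this inequality on dyadic scales:

$$d_m=m^2\min\big\{1-\rho(p):\ 2^{-m-1}\le\min(p,1-p)\le2^{-m}\big\},\qquad m\ge1.$$

If $P^*$ has no finite mean, set $\sigma_*=\infty$ and $d_m=-\infty$. Call $P^*$ *exceptional* if it gives mass $1/2$ to each of two points at distance $\sigma\sqrt{8\log2}$. Let $E_n$ be the event that the single cluster is the unique MAP partition of $Y_1,\dots,Y_n$. From now on, probabilities refer to the law of the data.

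**Theorem 1.** *Consider model (1), fix $\sigma>0$, and let $P^*$ be any distribution on $\mathbb R$.*

*(i) Fix $(\alpha,\mu_0,\sigma_0)$. If $\sigma>\sigma_*$, then almost surely $E_n$ holds for all large $n$. If $\sigma<\sigma_*$, then almost surely, for all large $n$, the single cluster is not a MAP partition.*

*(ii) Fix $(\alpha,\mu_0,\sigma_0)$. Then $\mathbb P(E_n)\to1$ if and only if $P^*$ is exceptional or*

$$d_m>0\ \text{ for all } m,\qquad\text{and}\qquad d_m\to\infty.\tag{9}$$

*(iii) The statement "almost surely $E_n$ holds for all large $n$" is true for every $(\alpha,\mu_0,\sigma_0)$ if and only if $P^*$ is exceptional or*

$$d_m>0\ \text{ for all } m,\qquad\text{and}\qquad\sum_me^{-\varepsilon d_m}<\infty\ \text{ for all }\varepsilon>0.\tag{10}$$

The theorem of Ascolani & Ghidini (2023) is the case $\sigma_*=0$.

*Proof.* We take $\sigma=1$ and, when the mean exists, $\mu=0$; the shift only changes $\mu_0$. Write $Y_i=Q(U_i)$ with $U_i$ i.i.d. uniform on $(0,1)$, and let $(U,Y)$ be a generic pair. The exceptional law is covered by (8). If $\sigma>\sigma_*$, then $d_m$ is at least a positive multiple of $m^2$, so the first half of (i) follows from (iii). Replacing $Y$ by $-Y$ exchanges $D(k)$ with $D(n-k)$ and leaves $d_m$ unchanged.

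**Step 1: the case $\sigma<\sigma_*$.** Suppose that the mean is finite, and choose $p$ with $M(p)>I(p)$. Let $K=\#\{i\le n:U_i\le p\}$. These indices carry the $K$ largest observations. By the strong law, $K/n\to p$ and $S(K)/n\to M(p)$. So $w$ stays bounded and $G(A^{(K)})/n$ has a positive limit. By (4), $\Lambda(A^{(K)})\to\infty$.

If $\mathbb E|Y|=\infty$, use the same split with $p=1/2$. The point $Q(1/2)$ lies between the two block means. Hence $|\bar Y-Q(1/2)|\le w$ and $w\ge n^{-1}\sum_i|Y_i-Q(1/2)|\to\infty$. Now (4) gives $\Lambda(A^{(K)})\ge(1/8-o(1))nw^2\to\infty$. This proves the second half of (i).

In the remaining steps we may assume $M\le I$.

**Step 2: tail estimates.** From here on $c,C$ and their numbered versions are positive absolute constants, and estimates indexed by $m$ are asserted for all large $m$.

Let $g=I^2/2$ and $L=\log(1/p)$. As $p\to0$,

$$g=p^2(L+1)+O(p^3L),\quad g'=p(2L+1)+O(p^2L),\quad g''=2L-1+O(pL).$$

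Since $I'=g'/I$ and $I''=(2gg''-g'^2)/I^3$, we get

$$I(p)\sim p\sqrt{2L},\qquad I'(p)\sim\sqrt{2L},\qquad -I''(p)\sim\frac1{p\sqrt{2L}}.\tag{11}$$

Put $p_m=2^{-m}$ and $t_m=I'(p_m)$. Integrating the last relation gives

$$\frac c{\sqrt m}\le t_{m+1}-t_m\le\frac C{\sqrt m},\qquad I'(u)-t_{m-1}\le\frac C{\sqrt m}\log\frac{p_{m-1}}u\quad(u\le p_{m-1}).\tag{12}$$

Let $W=I'(U)$. The variables $Y$ and $W$ are centered, and their integrated upper quantile functions are $M\le I$. By the quantile characterization of the convex order (Shaked & Shanthikumar, 2007, Section 3.A), $\mathbb E\phi(Y)\le\mathbb E\phi(W)$ for every convex $\phi$. By (11), it follows that $\mathbb Ee^{Y^2/4}<\infty$. Hence, almost surely for all large $n$,

$$\max_{i\le n}|Y_i|\le2\sqrt{\log n},\qquad|\bar Y|\le n^{-1/3},\qquad\frac1n\sum_{i\le n}Y_i^2\le R:=\mathbb EY^2+1.\tag{13}$$

Call a function $\zeta$ of $Y$ *admissible* if $0\le\zeta\le C_0\sqrt m\,(Y-t_{m-1})_+$. By (12), we can fix $C_0$ so that, for all $t\ge t_m$, the variables

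$$2\sqrt m\,(Y-t)_+,\qquad \mathbf 1\{Y>t\},\qquad 2\sqrt m\,(t_{m+1}-t_m)\mathbf 1\{Y>t\}$$

are admissible.

Let $\phi$ be convex and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. For admissible $\zeta$, the convex order and (12) give $\mathbb E\phi(\zeta)\le p_{m-1}\int_0^\infty\phi(Cx)e^{-x}dx$. Taking $\phi(x)=x^j$ and $\phi(x)=e^{|\lambda|x}-1-|\lambda|x$, we obtain

$$\mathbb E\zeta^j\le Cp_m\quad(j=1,2,3),\qquad\mathbb Ee^{\lambda(\zeta-\mathbb E\zeta)}\le e^{C_1\lambda^2p_m}\quad(|\lambda|\le c).\tag{14}$$

Finally, define

$$\pi(t)=\mathbb E(Y-t)_+=\max_{0\le u\le1}\{M(u)-tu\},\qquad\pi_0(t)=\max_{0\le u\le1}\{I(u)-tu\},$$

and put $\gamma=\pi_0-\pi\ge0$ and $Z_n(t)=\sum_{i\le n}\{(Y_i-t)_+-\pi(t)\}$. The sum of the $k$ largest observations is at most $kt+\sum_i(Y_i-t)_+$, with equality if exactly $k$ observations exceed $t$. Also $nI(k/n)\le n\pi_0(t)+kt$, with equality if $t=I'(k/n)$. Therefore

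$$D(k)\le Z_n(t)-n\gamma(t)-k\bar Y\qquad\text{if }t=I'(k/n),\tag{15}$$

$$D(k)\ge Z_n(t)-n\gamma(t)-k\bar Y\qquad\text{if }k=\#\{i\le n:Y_i>t\}.\tag{16}$$

**Step 3: sufficiency of (9) and (10).** Assume (9), which is implied by (10). We verify the bound on $D$ required by Lemma 2, with $R$ as in (13) and the corresponding $\eta$.

The empirical quantile function converges almost surely in $L^1(0,1)$, so $\max_k|S(k)/n-M(k/n)|\to0$. Since $M<I$ on $(0,1)$, almost surely $D(k)<0$ eventually, uniformly for $k/n$ in any fixed compact subset of $(0,1)$. By reflection, it remains to treat $k/n\in[p_{m+1},p_m]$ for large $m$. Note that then $m\le\log_2n$.

Let $e_m=\min\{d_{m-1},d_m,d_{m+1},m\}$, so that $e_m\to\infty$. For $p\in[p_{m+1},p_m]$ and $t=I'(p)$,

$$\gamma(t)=\min_u\Big\{\big[I(u)-M(u)\big]+\big[I(p)+t(u-p)-I(u)\big]\Big\}.$$

Both brackets are nonnegative. For $u\in[p_{m+2},p_{m-1}]$, the first is at least $I(u)(1-\rho(u))/2\ge cp_me_mm^{-3/2}$. Outside this interval, the second is at least $cp_mm^{-1/2}$, by its convexity in $u$ and (11). Hence $\gamma(t)\ge cp_me_mm^{-3/2}$.

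Under (13), the term $k|\bar Y|$ is at most half of $cnp_me_mm^{-3/2}$ for large $n$, uniformly in these $m$. So (15) gives

$$\sqrt m\,D(k)\le V_{n,m}-c_1np_me_m/m,$$

where

$$V_{n,m}=\sqrt m\,|Z_n(t_m)|+\sqrt m\int_{t_m}^{t_{m+1}}\Big|\sum_{i\le n}\big(\mathbf 1\{Y_i>y\}-\mathbb P(Y>y)\big)\Big|\,dy$$

bounds $\sqrt m\,Z_n(t)$ on $[t_m,t_{m+1}]$. Outside the event

$$H_{n,m}=\{V_{n,m}\ge c_1np_me_m/m+\eta m/2\}$$

we therefore have $D(k)\le\eta\sqrt m/2\le\eta\sqrt{\log n}$, as required.

We can write $V_{n,m}=\int|X_n^v|\,\nu(dv)$, where $\nu$ is a probability measure and each $X^v_n$ is a random walk in $n$ whose steps are centered admissible variables. Here $\nu$ gives mass $1/2$ to the first term of $V_{n,m}$ and spreads the rest uniformly over $[t_m,t_{m+1}]$.

*Almost sure convergence.* Take $\lambda=ce_m/m$, with $c$ so small that (14) applies and $C_1c\le c_1$. The process

$$e^{-C_1\lambda^2np_m}\int2\cosh(\lambda X_n^v)\,\nu(dv),\qquad n\ge0,$$

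is a nonnegative supermartingale started at $2$. By Jensen's inequality it is at least $e^{\lambda\eta m/2}$ on $H_{n,m}$. The maximal inequality for nonnegative supermartingales yields

$$\mathbb P\Big(\bigcup_nH_{n,m}\Big)\le2e^{-c\eta e_m/2}.$$

Under (10) this is summable in $m$. So almost surely there is $m_0$ such that no $H_{n,m}$ with $m\ge m_0$ occurs. Lemma 2 then gives $E_n$ for all large $n$.

*Convergence in probability.* Put $z_m=np_m$ and $l=\log_2n$. By Jensen's inequality and (14), $\mathbb EV_{n,m}^2\le Cz_m$. Hence, with a constant $C_\eta$ depending on $\eta$,

$$\mathbb P(H_{n,m})\le C_\eta\min\Big\{\frac{z_m}{m^2},\frac{m^2}{z_me_m^2}\Big\}.$$

Fix a large $m_0$. The sum over $m_0\le m\le l/2$ is $O(l^3/\sqrt n)$. For $l/2<m\le l$, put $e_*=\inf_{m>l/2}e_m$. Use the first bound when $z_m\le l^2/e_*$ and the second otherwise. This gives two geometric sums, each $O(1/e_*)$. Thus $\sum_{m_0\le m\le l}\mathbb P(H_{n,m})\to0$, and $\mathbb P(E_n)\to1$.

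**Step 4: necessity of $d_m>0$.** Suppose that $M(p)=I(p)$ for some $p\in(0,1)$. Let $t=I'(p)$ and $K=\#\{i\le n:U_i\le p\}$. Concavity gives $nI(K/n)\le nI(p)+t(K-np)$. Hence

$$D(K)\ge\sum_{i\le n}\chi_i-(K-np)\bar Y,\qquad\chi_i=(Y_i-t)\mathbf 1\{U_i\le p\}-pY_i-I(p)+tp.$$

The $\chi_i$ are i.i.d. and centered with finite variance, and $(K-np)\bar Y$ is bounded in probability.

If $\chi_1$ is nondegenerate, the central limit theorem gives $\liminf\mathbb P(D(K)\ge n^{1/4})\ge1/2$. The gap $w$ converges almost surely, so (3), (4) and (5) imply $\limsup\mathbb P(E_n)\le1/2$.

If instead $\chi_1=0$ almost surely, then $Y$ is constant on each of $\{U\le p\}$ and $\{U>p\}$. Its values there must be $I(p)/p$ and $-I(p)/(1-p)$. The equation $\chi_1=0$ on the second event reads

$$\frac{I'(p)}{I(p)}=\frac1p-\frac1{1-p}.$$

So $p$ is a stationary point of $I(p)/(p(1-p))$, that is, $p=1/2$. The two values are then $\pm\sqrt{2\log2}$, and $P^*$ is exceptional.

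**Step 5: necessity of the growth conditions.** Assume that all $d_m$ are positive. Let $\mathcal M$ be an infinite set of indices for which $d_m\le\sqrt m$ and the minimum defining $d_m$ is attained at some $u_m\in[p_{m+1},p_m]$. For each large $m\in\mathcal M$ we construct a sample size $n_m$ and an event on which a small group of extreme observations splits off.

Put $t=I'(u_m)$, $\zeta=\sqrt m\,(Y-t)_+$ and $X_n=\sqrt m\,Z_n(t)$. By (11) and (12),

$$\gamma(t)\le I(u_m)-M(u_m)\le C_2p_md_mm^{-3/2},\tag{17}$$

$$\pi_0(t)=\int_0^{u_m}(I'(u)-t)\,du\ge p_{m+2}(t_{m+2}-t_{m+1})\ge cp_m/\sqrt m.$$

Thus $\mathbb E\zeta\ge cp_m$. By (14), the quantities $\mathbb P(\zeta>0)$, $\mathbb E\zeta$ and $\mathbb E\zeta^3$ are at most $Cp_m$. The Cauchy–Schwarz inequality then gives $\operatorname{Var}\zeta\ge cp_m$. By the Berry–Esseen theorem, whenever $Np_m$ exceeds an absolute constant,

$$\mathbb P\big(X_N\ge c_2\sqrt{Np_m}\big)\ge\tfrac18,\qquad\mathbb P(X_N\ge0)\ge\tfrac14.\tag{18}$$

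Set $\beta=65/\tau$, $\delta_m=d_m+1$ and $C_3=2(2C_2+2)^2/c_2^2$. Let $n=n_m$ and $r=r_m$ be the least elements of $\{1,2,4,\dots\}$ such that

$$np_m\ge\beta m^2/\delta_m,\qquad r\ge C_3\beta\delta_m.$$

Then $np_m/r\to\infty$ and $\log n=m\log2+O(\log m)$.

Divide the indices in $(n/2,n]$ into $r$ equal groups. Let $B_m$ be the event that each group contributes at least $c_2\sqrt{np_m/(2r)}$ to $X_n$, and let $F_m=\{X_{n/2}\ge0\}$. These two events are independent, and (18) gives

$$\mathbb P(B_m)\ge8^{-r}\ge\tfrac18e^{-C_4\delta_m/\tau},\qquad\mathbb P(F_m)\ge\tfrac14.\tag{19}$$

On $B_m\cap F_m$ we have $X_n\ge c_2\sqrt{rnp_m/2}\ge(2C_2+2)\beta m$. On the other hand, (17) gives $\sqrt m\,n\gamma(t)\le2C_2\beta m$.

Let $K=\#\{i\le n:Y_i>t\}$, which is positive when $X_n>0$. Since $\mathbb EK\le C\beta m^2$, Markov's inequality and the Borel–Cantelli lemma show that almost surely $K\le m^4$ for all large $m\in\mathcal M$. By (16) and (13), and then by (3) and (5), almost surely for large $m$ the event $B_m\cap F_m$ implies

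$$D(K)\ge\beta\sqrt m,\qquad\sqrt m\le\sqrt{2\log(n/K)}\le w\le4\sqrt{\log n}\le4\sqrt m.$$

Then (4) and (5) give $\Lambda(A^{(K)})\ge\beta m/2-32m/\tau-O(\log m)>0$. We have shown that

$$\text{almost surely, for all large }m\in\mathcal M,\text{ if }B_m\cap F_m\text{ occurs then }E_{n_m}\text{ fails.}\tag{20}$$

*Part (ii).* If $d_m\not\to\infty$, then, after a reflection if necessary, we can choose $\mathcal M$ with $d_m$ bounded on it. By (19) and (20), $\mathbb P(E_n)\not\to1$, whatever the hyperparameters.

*Part (iii).* Suppose that $\sum_me^{-\varepsilon d_m}=\infty$ for some $\varepsilon>0$. The indices with $d_m>\sqrt m$ contribute a finite amount. So, after a reflection if necessary, the series diverges over some $\mathcal M$ as above. Choose $\tau\ge C_4/\varepsilon$.

If $m'<m$ and $n_{m'}=n_m$, then $\delta_m\ge2^{m-m'-1}\delta_{m'}\ge\delta_{m'}+2^{m-m'-1}-1$. So the indices sharing one value of $n_m$ contribute at most a constant, depending only on $\varepsilon$, times the contribution of the least of them. Keep only these least indices, and list them as $m(1),m(2),\dots$ in increasing order of $n_m$. By (19), $\sum_i\mathbb P(B_{m(i)})=\infty$.

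The events $B_{m(i)}$ involve disjoint sets of observations, and $F_{m(i)}$ is independent of $(B_{m(j)})_{j\ge i}$. Decomposing according to the last $B_{m(i)}$ that occurs, we get

$$\mathbb P\Big(\bigcup_{i=a}^b(B_{m(i)}\cap F_{m(i)})\Big)\ge\frac14\,\mathbb P\Big(\bigcup_{i=a}^bB_{m(i)}\Big)\longrightarrow\frac14\qquad(b\to\infty).$$

By (20), $E_n$ fails infinitely often with probability at least $1/4$. This completes the proof. □

The criterion is easy to apply, including at the threshold.

**Corollary 1.** *Consider model (1) with any $(\alpha,\mu_0,\sigma_0)$.*

*(a) If $\mathbb Ee^{\lambda(Y-\mu)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$, then almost surely $E_n$ holds for all large $n$.*

*(b) If $P^*=N(\mu,v)$, then $\sigma_*^2=v$. Almost surely, $E_n$ holds for all large $n$ if $v\le\sigma^2$, and fails for all large $n$ if $v>\sigma^2$.*

*(c) Let $P^*=\int N(\theta,\sigma^2)\,\Pi(d\theta)$ for any probability measure $\Pi$ on $\mathbb R$. Almost surely, $E_n$ holds for all large $n$ if $\Pi$ is a point mass, and fails for all large $n$ otherwise.*

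*Proof.* Take $\sigma=1$ and $\mu=0$; in (c), the case without a finite mean is covered by Theorem 1(i).

For (a) we use the classical entropy bound on conditional means of sub-Gaussian variables. By Jensen's inequality,

$$pe^{\lambda M(p)/p}\le\mathbb E\big[e^{\lambda Y}\mathbf 1\{U\le p\}\big]<e^{\lambda^2/2}.$$

The choice $\lambda=M(p)/p$ gives $M(p)^2/(2p)<-p\log p$. Likewise $M(p)^2/(2(1-p))<-(1-p)\log(1-p)$. Adding the two bounds shows that $\rho(p)<1$. With $L=\log(1/p)$, the first bound also gives

$$\rho(p)\le\frac{pL}{(1-p)h(p)}=1-\frac{1+o(1)}L\qquad(p\to0),$$

and the other tail is symmetric. So $d_m\ge cm$ for large $m$, and (10) holds.

In (b), part (a) and its proof cover $v\le\sigma^2$ and give $\sigma_*^2\le v$. Conversely $M(p)/p\ge Q(p)\sim\sqrt{2vL}$, so $\sigma_*^2\ge v$ by (11).

In (c), a point mass is covered by (b). A centered nondegenerate $\Pi$ charges $[2\varepsilon,\infty)$ for some $\varepsilon>0$. Then $\mathbb P(Y>y)>e^{-(y-\varepsilon)^2/2}$ for large $y$, so $M(p)/p\ge Q(p)\ge\sqrt{2L}+\varepsilon$ for small $p$. Since $I(p)/p=\sqrt{2L}+o(1)$, we have $\sigma_*>1$. □

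## 4 Discussion

For scalar i.i.d. data, whether model (1) selects a single cluster with probability tending to one depends only on $P^*$ and $\sigma$. In the standard normal example of Miller & Harrison (2013), the single cluster has vanishing posterior probability, yet by Corollary 1 it is eventually the unique mode. In the other direction, Rajkowski (2019, Section 3.3) observed that for $\frac12N(-1.01,1)+\frac12N(1.01,1)$ and $\sigma=1$ the single cluster beats the split at zero. By Corollary 1(c), it is nevertheless eventually not the mode.

The threshold is often explicit. By (3), a uniform law on an interval of length $b$ has $\sigma_*=b/\sqrt{32\log2}$. Two equally likely points at distance $b$ have $\sigma_*=b/\sqrt{8\log2}$, so the constant in (8) is optimal. By Step 2, $\sigma_*<\infty$ forces sub-Gaussian tails. Exponential, Laplace and Student samples are therefore eventually split for every $\sigma$. The identity $\sigma_*^2=v$ for Gaussian data has a population counterpart in the low-rate analysis of entropy-constrained quantizers by Marco & Neuhoff (2006).

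The conditions $\rho<1$, (9) and (10) are all different. Let $\sigma=1$ and $L=\log(1/p)$. Take $M(p)=I(p)\{1-(\log L)^\kappa/L^2\}$ on a short interval $(0,p_0]$, and continue linearly to $M(1)=0$. By (11) this function is concave, so it corresponds to the law of $M'(U)$. Here $\rho<1$ everywhere and $d_m$ has order $(\log m)^\kappa$. For $\kappa=0$ condition (9) fails, while for $\kappa=1/2$ condition (9) holds and (10) fails.

The reduction to two blocks is specific to the line. For the uniform law on the vertices of an equilateral triangle inscribed in the unit circle, the ratio of between-cluster variance to entropy is $1/\log3\approx0.91$ with three blocks, and only $1/(2h(1/3))\approx0.79$ with two. An explicit multivariate criterion would thus need a different argument, and we leave it open.
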